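\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bK}{\bar{\mathcal{K}}}
\newcommand{\Gsn}{\mathcal{N}}
\newcommand{\Ren}{\mathcal{R}_\infty}
\newcommand{\D}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{R\'enyi-infinity sampling of convex bodies from a gradient estimate}
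\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kook and Zhang proved that $\Ot(d^3\operatorname{polylog}\frac1\veps)$ membership queries suffice to sample a well-rounded convex body in $\R^d$ to accuracy $\veps$ in the R\'enyi-infinity divergence. We give a short proof whose only external input is the Pr\'ekopa--Leindler inequality. The main step is an induction showing that the proximal sampler drives the gradient of the relative density to zero at every point. This takes the place of log-Sobolev inequalities, heat flows and uniform ergodicity. A single integral then bounds both the cost and the failure probability of a step, and the cost of annealing is a harmonic sum. The exponent of the logarithm in the query bound drops from eight to five.
\end{abstract}

\section{Introduction}\label{sec:intro}

Drawing a uniform point from a convex body $\K\subset\R^d$ is a basic task in high-dimensional computation. In the usual model, $\K$ contains the unit ball, and an algorithm learns about $\K$ by asking whether given points belong to it. Let $\pi$ be the uniform distribution on $\K$. Dyer, Frieze and Kannan~\cite{DFK91} showed that polynomially many queries suffice to approximate $\pi$. For \emph{well-rounded} bodies, those with $\E_\pi\norm X^2\le C^2d$ for a known constant $C$, Cousins and Vempala~\cite{CV18} brought this down to $\Ot(d^3)$, with error measured in total variation.

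A sampler with small total variation error can still overweight a rare event by an enormous factor. The R\'enyi-infinity divergence $\Ren$ rules this out: $\Ren(\nu\,\|\,\pi)\le\veps$ means that $\nu(A)\le e^\veps\pi(A)$ for every measurable $A$. Kook and Zhang~\cite{KZ25} obtained this guarantee at the same cubic cost. Their algorithm, \emph{proximal Gaussian cooling}, runs the proximal sampler on a sequence of increasingly flat Gaussians restricted to $\K$.

\paragraph{The route through log-Sobolev inequalities.}
Their analysis starts from log-Sobolev inequalities for the targets. These give contraction in R\'enyi divergences of finite order along a forward and a backward heat flow~\cite{CCSW22}, and a smoothing argument carries the contraction over to constrained targets~\cite{KVZ26}. Together with a bound on the density one step after a point mass, this yields uniform ergodicity, which is finally converted into a pointwise bound by duality. The length of this route prompts a question:
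\begin{center}
\emph{Can the density of the sampler be controlled pointwise by a direct argument?}
\end{center}

\subsection{Contributions}

We give such an argument, and from it a self-contained proof of the theorem of Kook and Zhang. We index the targets by their precision $a\ge0$,
\[
\pi_a(\D x)\propto e^{-a\norm x^2/2}\,\ind_\K(x)\,\D x\,,
\]
so that the uniform distribution is the case $a=0$ and needs no separate treatment. Algorithm~\ref{alg:step} is one step of the sampler of~\cite{KVZ26,KZ25}. We have only multiplied the auxiliary point $y$ by $\rho$, so that both halves of the step use the same Gaussian kernel. We call the step \emph{ideal} when the cap $N$ is removed.

\begin{algorithm}[H]
\caption{One proximal step at precision $a$}\label{alg:step}
\textbf{Input:} $x\in\K$, step size $h>0$, cap $N$. \quad\textbf{Output:} $x'\in\K$, or failure.
\begin{algorithmic}[1]
\STATE Set $\rho=(1+ah)^{-1/2}$ and draw $y\sim\Gsn(\rho x,\rho^2hI_d)$.
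\STATE Draw $x'\sim\Gsn(\rho y,\rho^2hI_d)$ until $x'\in\K$. Fail if the first $N$ draws all miss $\K$.
\end{algorithmic}
\end{algorithm}

\paragraph{Result 1: Pointwise contraction.}
For a body contained in a ball of radius $R$, a \emph{round} at precision $a$ consists of $n(a)$ consecutive steps, where
\begin{equation}\label{eq:round}
n(a):=\Bigl\lceil\frac{\log(1+36aR^2)}{ah}\Bigr\rceil\quad\text{for }a>0\,,\qquad n(0):=\Bigl\lceil\frac{36R^2}{h}\Bigr\rceil\,.
\end{equation}

\begin{thm}[Informal version of Theorem~\ref{thm:contraction}]
If $ah\le1$, then a round of ideal steps shrinks $\norm{\frac{\D\mu}{\D\pi_a}-1}_\infty$ by a factor of at least three, where $\mu$ is the law of the current point.
\end{thm}

\paragraph{Result 2: Uniform sampling with cubic complexity.}
Algorithm~\ref{alg:cool} lowers the precision to zero in equal decrements, with one round at each value.

\begin{algorithm}[H]
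\caption{Proximal Gaussian cooling with an arithmetic schedule}\label{alg:cool}
\textbf{Input:} membership oracle for $\K$, the bound $C$, and $\eta,\veps\in(0,1)$. \quad\textbf{Output:} $x\in\K$, or failure.
\begin{algorithmic}[1]
\STATE Set $R=\lceil4C\sqrt d\log\frac4\veps\rceil$ and $\bK=\K\cap B_R$. All steps below are run on $\bK$.
\STATE Set $\delta=\min\{\eta,\frac\veps4\}$, $N=\lceil(cdR/\delta)^3\rceil$ and $h=(2d^2\log N)^{-1}$, where $c\ge2$ is a large universal constant.
\STATE Draw $x\sim\Gsn(0,\frac1{2d}I_d)$ until $x\in\bK$.\label{line:init}
\STATE For $k=2dR^2-1,\dots,1,0$, update $x$ by one round at precision $k/R^2$.\label{line:cool}
\STATE Update $x$ by $J=\lceil\log_3\frac4\veps\rceil$ more rounds at precision $0$, and return it.\label{line:final}
\end{algorithmic}
\end{algorithm}

\begin{thm}[Informal version of Theorem~\ref{thm:main}]
If $\E_\pi\norm X^2\le C^2d$, then Algorithm~\ref{alg:cool} succeeds with probability at least $1-\eta$, has error at most $\veps$ in $\Ren$, and makes $O(C^2d^3\log^5\frac{4Cd}{\eta\veps})$ queries in expectation.
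\end{thm}

This contains the bound $\Ot(C^2d^3\log^8\frac1{\eta\veps})$ of~\cite{KZ25}. The change of schedule is only a convenience. Remark~\ref{rmk:original} shows that the same proof covers the original one.

\subsection{Techniques and challenges}

\paragraph{Variance pays for the gradient.}
Each half of a step replaces the relative density by its average under a Gaussian restricted to a convex set. The variance of the function being averaged lies between two gradient terms (Lemma~\ref{lem:variance}). As a result, the supremum of $g^2+t\norm{\nabla g}^2$, where $g$ is the relative density minus one, does not increase even though we raise $t$ at every half-step. Thus $\nabla g$ tends to zero uniformly, and so does $g$, as it has mean zero. We differentiate only in the centre of the Gaussian, so the boundary of $\K$ produces no extra terms.

\paragraph{One estimate for cost and failure.}
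Let $T$ be the number of draws in an ideal step. We show that $\E\min\{T,N\}=O(1)$ from a warm start. Markov's inequality then bounds the failure probability by $O(1/N)$, which is enough because the step size depends only on $\log N$. This replaces the co-area computation and the decomposition into three regions in~\cite{KZ25}.

\paragraph{One annealing phase.}
Lowering $a$ by $1/R^2$ changes the target by a bounded factor. A round at precision $k/R^2$ takes $\Ot(d^2R^2/k)$ steps, and summing over $k$ gives $\Ot(d^2R^2)$.

\subsection{Related work}

\paragraph{Constrained samplers.}
The proximal sampler comes from Lee, Shen and Tian~\cite{LST21}. Kook, Vempala and Zhang~\cite{KVZ26} implemented it for convex bodies by capped rejection sampling. From their analysis we borrow the half-space and dilation bounds used in Lemma~\ref{lem:cost}, and the accounting for the bias caused by conditioning on success. The work closest to ours is~\cite{KZ25}, whose theorem and algorithmic design we keep. Kook and Vempala extended the $\Ren$ guarantee to general log-concave targets~\cite{KV25a}, and later sharpened its warm-start version~\cite{KV26a}. Both papers still reach $\Ren$ through log-Sobolev inequalities, and we know of no earlier proof of the cubic bound in $\Ren$ that avoids them.

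\paragraph{Annealing strategies.}
Gaussian cooling, including its initialization by rejection sampling, is due to Cousins and Vempala~\cite{CV18}. Our schedule is essentially their accelerated update $\sigma^2\leftarrow\sigma^2(1+\sigma^2/R^2)$, written in terms of $a=\sigma^{-2}$ and used from the start. Faster schedules, based on deeper geometric estimates, give subcubic bounds for near-isotropic targets in R\'enyi divergences of finite order; see~\cite{KV26b} and the references there. We do not recover those bounds.

\paragraph{Gradient estimates.}
Theorem~\ref{thm:contraction} is a discrete-time form of a classical idea, known as Bernstein's method for the heat equation and as the reverse Poincar\'e inequality in Bakry--\'Emery theory~\cite[\S4.7]{BGL14}. Several related properties of the proximal sampler are known. These include Wasserstein contraction~\cite{LST21,CCSW22}, gradient bounds for its backward operator~\cite{KP23}, and a local Poincar\'e inequality for its iterates~\cite{PS25}. Our contribution is to observe that the reverse inequality has a very short proof for this chain, and that it supplies all the mixing the theorem needs.

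\subsection{Organization}
\S\ref{sec:prelim} collects notation and two classical inequalities. We prove pointwise contraction in \S\ref{sec:mixing}, bound the cost of a step in \S\ref{sec:cost}, and deduce the main theorem in \S\ref{sec:cooling}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic notions}
We write $B_r$ for the closed Euclidean ball of radius $r$ about the origin, and $\mu|_\Omega$ for $\mu$ conditioned on $\Omega$. The symbol $O$ hides universal constants, and $\Ot$ also hides polylogarithmic factors. As in~\cite{KZ25}, a convex body given by a \emph{membership oracle} is assumed to contain $B_1$. We say that $\mu$ is \emph{$M$-warm} for $\nu$ if $\mu\le M\nu$ as measures, and $\Ren(\mu\,\|\,\nu)$ is the logarithm of the least such $M$. The norm $\norm\cdot_\infty$ is the essential supremum over the body. A Markov kernel $S$ acts on functions by $Sg(y)=\int g(x)\,S(y,\D x)$.

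Let $\gamma_a(\D x)=e^{-a\norm x^2/2}\,\D x$ on $\R^d$, so that $\pi_a=\ind_\K\gamma_a/\gamma_a(\K)$. A change of variables gives
\begin{equation}\label{eq:scaling}
\gamma_a(\lambda A)=\lambda^d\gamma_{\lambda^2a}(A)\le\lambda^d\gamma_a(A)\qquad\text{for measurable }A\text{ and }\lambda\ge1\,.
\end{equation}

\subsection{Functional inequalities for constrained distributions}
The \emph{Pr\'ekopa--Leindler inequality} (see~\cite{Gar02}) states that if $0<\lambda<1$ and integrable functions $u,v,w\ge0$ on $\R^d$ satisfy $w(\lambda x+(1-\lambda)y)\ge u(x)^\lambda v(y)^{1-\lambda}$ for all $x,y$, then $\int w\ge(\int u)^\lambda(\int v)^{1-\lambda}$. We need two textbook consequences, whose proofs we include for completeness. The first is a special case of an inequality of Brascamp and Lieb~\cite{BL76}, derived here in the manner of Bobkov and Ledoux~\cite{BL00}. The second is Borell's lemma~\cite{Bor74}.

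\begin{lem}[Poincar\'e inequality]\label{lem:poincare}
Let $p=\Gsn(x_0,sI_d)|_\Omega$, where $\Omega$ is a convex body or $\R^d$. For every smooth $g:\R^d\to\R$ with bounded gradient, $\Var_pg\le s\,\E_p\norm{\nabla g}^2$.
\end{lem}

\begin{proof}
Exhausting $\R^d$ by balls, we may assume that $\Omega$ is compact, so $\norm{\nabla^2g}\le\beta$ on $\Omega$ for some $\beta$. If $x,y\in\Omega$ have midpoint $z$ and distance $r$, then $\sqrt{p(x)p(y)}=p(z)e^{-r^2/(8s)}$ and $g(x)-g(y)\le r\norm{\nabla g(z)}+\beta r^2/4$. For small $t>0$, maximizing over $r$ gives
\[
\sqrt{e^{tg(x)}p(x)\cdot e^{-tg(y)}p(y)}
\le p(z)\exp\Bigl(\frac{tr}2\norm{\nabla g(z)}-\frac{1-t\beta s}{8s}\,r^2\Bigr)
\le p(z)\exp\Bigl(\frac{st^2\norm{\nabla g(z)}^2}{2(1-t\beta s)}\Bigr)\,.
\]
By Pr\'ekopa--Leindler, $(\E_pe^{tg}\,\E_pe^{-tg})^{1/2}$ is at most the integral of the right side over $z$. As $t\to0$, this reads $1+\frac{t^2}2\Var_pg\le1+\frac{st^2}2\E_p\norm{\nabla g}^2+o(t^2)$.
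\end{proof}

\begin{lem}[Tail bound]\label{lem:tail}
If $\pi$ is uniform on a convex body $\K$ and $\E_\pi\norm X^2\le C^2d$, then $\pi(B_R^c)\le\exp(-R/(4C\sqrt d))$ for all $R>2C\sqrt d$.
\end{lem}

\begin{proof}
Let $r=2C\sqrt d$ and $\lambda=2r/(R+r)$. Markov's inequality gives $\pi(B_r^c)\le\frac14$. If $x\in\K\setminus B_R$ and $y\in\K\cap B_r$, then $\lambda x+(1-\lambda)y\in\K\setminus B_r$. Pr\'ekopa--Leindler, applied to the indicators of these three sets, gives $\frac14\ge\pi(B_R^c)^\lambda\,\pi(B_r)^{1-\lambda}\ge\frac34\pi(B_R^c)^\lambda$. Hence $\pi(B_R^c)\le3^{-1/\lambda}\le e^{-R/(2r)}$.
\end{proof}

\section{R\'enyi infinity via a gradient estimate}\label{sec:mixing}

Throughout this section and the next, $\K$ is a convex body with $B_1\subseteq\K\subseteq B_R$. We fix $a\ge0$ and $h>0$, and put $\rho=(1+ah)^{-1/2}$.

\subsection{How a step acts on densities}
An ideal step applies the kernel $G$ and then the kernel $Q$, where
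\[
G(x,\cdot)=\Gsn(\rho x,\rho^2hI_d)\,,\qquad \ell(y)=G(y,\K)>0\,,\qquad Q(y,\D x)=\frac{\ind_\K(x)\,G(y,\D x)}{\ell(y)}\,.
\]
The measure $\gamma_a(\D x)\,G(x,\D y)$ has density proportional to $\exp\bigl(\frac{\langle x,y\rangle}{\rho h}-\frac{\norm x^2+\norm y^2}{2\rho^2h}\bigr)$, which is symmetric in $x$ and $y$. Therefore $G$ sends the measure $g\gamma_a$ to $(Gg)\gamma_a$ for every $g\ge0$. We use this twice, along with $G(f\ind_\K)=\ell\,Qf$, to find the laws of the points in Algorithm~\ref{alg:step}:
\begin{equation}\label{eq:laws}
x\sim f\pi_a\quad\Longrightarrow\quad y\sim\frac{\ell\,Qf}{\gamma_a(\K)}\,\gamma_a\quad\Longrightarrow\quad x'\sim(Pf)\,\pi_a\,,\qquad\text{where }Pf:=G(Qf)\,.
\end{equation}
Since $G$ and $Q$ take averages, an ideal step preserves $M$-warmness for $\pi_a$.

\subsection{Pointwise contraction}

\begin{lem}\label{lem:variance}
Let $S\in\{G,Q\}$, and let $g$ be bounded and measurable. Then $Sg$ is smooth on $\R^d$, and
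\[
h\,\norm{\nabla Sg}^2\;\le\;S(g^2)-(Sg)^2\;\le\;\rho^2h\,S(\norm{\nabla g}^2)\,,
\]
where the second inequality assumes also that $g$ is smooth with bounded gradient.
\end{lem}

\begin{proof}
Fix $y$, and let $X\sim S(y,\cdot)=\Gsn(\rho y,\rho^2hI_d)|_\Omega$, where $\Omega$ is $\R^d$ or $\K$. The middle term is $\Var g(X)$, so the second inequality is Lemma~\ref{lem:poincare}.

On $\Omega$, the density of $X$ is proportional to $\exp\bigl(\frac{\langle x,y\rangle}{\rho h}-\frac{\norm x^2}{2\rho^2h}\bigr)$. Differentiating under the integral sign shows that $Sg$ is smooth and that, for a unit vector $v$,
\[
\langle v,\nabla Sg(y)\rangle=\frac1{\rho h}\Cov\bigl(g(X),\langle v,X\rangle\bigr)\,.
\]
Lemma~\ref{lem:poincare} gives $\Var\langle v,X\rangle\le\rho^2h$, and Cauchy--Schwarz yields the first inequality.
\end{proof}

\begin{thm}\label{thm:contraction}
Let $f$ be a bounded probability density with respect to $\pi_a$, and let $t_j=h\sum_{i=0}^{j-1}(1+ah)^i$. For every $n\ge1$,
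\[
\norm{P^nf-1}_\infty\le\frac{2R}{\sqrt{t_{2n}}}\,\norm{f-1}_\infty\,.
\]
In particular, if $ah\le1$, then $\norm{P^{n(a)}f-1}_\infty\le\frac13\norm{f-1}_\infty$, with $n(a)$ as in~\eqref{eq:round}.
\end{thm}

\begin{proof}
Let $g_0=f-1$, and obtain $g_1,g_2,\dots$ by applying $Q$ and $G$ alternately, so that $g_{2n}=P^nf-1$. We claim that for all $j\ge1$,
\begin{equation}\label{eq:bernstein}
g_j^2+t_j\norm{\nabla g_j}^2\le\norm{g_0}_\infty^2\qquad\text{on }\R^d\,.
\end{equation}
For $j=1$, this follows from the first inequality of Lemma~\ref{lem:variance}. Suppose it holds for $j$, and write $g_{j+1}=Sg_j$. The same lemma gives
\[
g_{j+1}^2+h\norm{\nabla g_{j+1}}^2\le S(g_j^2)\qquad\text{and}\qquad(1+ah)\norm{\nabla g_{j+1}}^2\le S(\norm{\nabla g_j}^2)\,.
\]
Add $t_j$ times the second inequality to the first. As $t_{j+1}=h+(1+ah)t_j$, we get
\[
g_{j+1}^2+t_{j+1}\norm{\nabla g_{j+1}}^2\le S\bigl(g_j^2+t_j\norm{\nabla g_j}^2\bigr)\le\norm{g_0}_\infty^2\,,
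\]
which proves the claim.

By~\eqref{eq:bernstein}, $g_{2n}$ is Lipschitz with constant $\norm{g_0}_\infty/\sqrt{t_{2n}}$. By~\eqref{eq:laws}, it has mean zero under $\pi_a$, so it vanishes somewhere in $\K$. Since $\K$ has diameter at most $2R$, the first assertion follows.

For the second, we check that $t_{2n}\ge36R^2$ when $n=n(a)$. If $a=0$, this holds because $t_{2n}=2nh$. If $0<ah\le1$, then $(1+ah)^2\ge e^{ah}$, so $a\,t_{2n}=(1+ah)^{2n}-1\ge e^{ahn}-1\ge36aR^2$.
\end{proof}

\section{Per-step guarantees}\label{sec:cost}

\begin{lem}\label{lem:cost}
Let $N\ge3$, $h=(2d^2\log N)^{-1}$ and $0\le a\le2d$. Let $T$ be the number of membership queries made by an ideal step whose input is $M$-warm for $\pi_a$. Then
\[
\E\min\{T,N\}\le15M\qquad\text{and}\qquad\P(T>N)\le\frac{15M}N\,.
\]
\end{lem}

\begin{proof}
The second bound follows from the first by Markov's inequality. Given $y$, the variable $T$ is geometric with mean $1/\ell(y)$, so $\E[\min\{T,N\}\mid y]\le\min\{1/\ell(y),N\}$. By~\eqref{eq:laws}, the law of $y$ is at most $M\ell\gamma_a/\gamma_a(\K)$. Hence
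\[
\E\min\{T,N\}\le\frac M{\gamma_a(\K)}\int\min\{1,N\ell\}\,\D\gamma_a\,.
\]
Let $u(y)=d\cdot\dist(\rho y,\K)$. By convexity, $\K$ lies in a half-space at distance $u(y)/d$ from $\rho y$. The one-dimensional Gaussian tail bound and $\rho\le1$ give $\ell\le\exp(-\frac{u^2}{2d^2h})=N^{-u^2}$. Since $N\ge e$,
\[
\min\{1,N\ell\}\le\min\{1,N^{1-u^2}\}\le e^{1-u^2}\,.
\]
Next, $B_1\subseteq\K$ implies $\{u\le t\}\subseteq\rho^{-1}(1+t/d)\,\K$ for $t\ge0$, and $ah\le1/d$ implies $\rho^{-d}\le e^{1/2}$. So~\eqref{eq:scaling} gives $\gamma_a\{u\le t\}\le e^{t+1/2}\gamma_a(\K)$. Writing $e^{-u^2}=\int_u^\infty2te^{-t^2}\,\D t$ and using $t\le(1+t^2)/2$, we conclude that
\[
\E\min\{T,N\}\le eM\int_0^\infty2te^{-t^2}e^{t+1/2}\,\D t\le e^2M\int_0^\infty2te^{-t^2/2}\,\D t=2e^2M\le15M\,.\qedhere
\]
\end{proof}

\section{Proximal Gaussian cooling}\label{sec:cooling}

\subsection{The cubic bound in R\'enyi infinity}

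\begin{thm}\label{thm:main}
Let $\K\subset\R^d$ be a convex body containing $B_1$ and given by a membership oracle. Suppose that its uniform distribution $\pi$ satisfies $\E_\pi\norm X^2\le C^2d$. For any $\eta,\veps\in(0,1)$, Algorithm~\ref{alg:cool} succeeds with probability at least $1-\eta$. Conditioned on success, its output has a law $\nu$ with $\Ren(\nu\,\|\,\pi)\le\veps$. The expected number of membership queries, with or without this conditioning, is
\[
O\Bigl(C^2d^3\log^5\frac{4Cd}{\eta\veps}\Bigr)\,.
\]
\end{thm}

\subsection{Proof details}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply \S\ref{sec:mixing} and \S\ref{sec:cost} to $\bK=\K\cap B_R$, so $\pi_a$ now denotes the target on $\bK$. A query to $\bK$ needs at most one query to $\K$. Every precision used satisfies $a\le2d$, and hence $ah\le1$. Consider the \emph{ideal run}, in which no step is capped. The actual run uses the same random draws, and agrees with the ideal run until some step needs more than $N$ queries.

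\medskip\noindent\textbf{Warmness.}
A draw in Line~\ref{line:init} has $\E\norm x^2=\frac12$, so it lands in $B_1\subseteq\bK$ with probability at least $\frac12$. This line therefore samples exactly from $\pi_{2d}$, with at most two queries in expectation.

If $0\le a-b\le R^{-2}$, then $e^{-(a-b)\norm x^2/2}\in[e^{-1/2},1]$ on $\bK$, so $\pi_a\le2\pi_b$. Thus a law that is $2$-warm for one target in Line~\ref{line:cool} is $4$-warm for the next, and its density $f$ with respect to that target has $\norm{f-1}_\infty\le3$. By Theorem~\ref{thm:contraction}, one round reduces this norm to at most $1$, and the law is $2$-warm again. By induction, every step of the ideal run starts from a $4$-warm law. After the $J$ rounds of Line~\ref{line:final}, the law $\mu$ of the ideal output satisfies
\begin{equation}\label{eq:ideal}
\mu\le(1+3^{-J})\,\pi_0\le(1+\veps/4)\,\pi_0\,.
\end{equation}

\noindent\textbf{Number of steps.}
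Let $m=2dR^2$. We have $m\le R^2/h$, and both $\log m$ and $J$ are $O(\log N)$. By~\eqref{eq:round}, the total number of steps is
\[
n=\sum_{k=1}^{m-1}\Bigl\lceil\frac{R^2}h\cdot\frac{\log(1+36k)}k\Bigr\rceil+(J+1)\Bigl\lceil\frac{36R^2}h\Bigr\rceil
=O\Bigl(\frac{R^2}h\log^2N\Bigr)=O(d^2R^2\log^3N)\,,
\]
with implied constants that do not depend on $c$.

\medskip\noindent\textbf{Failure probability.}
By Lemma~\ref{lem:cost} and a union bound over the ideal run, the actual run fails with probability at most
\[
60n/N=O(d^2R^2N^{-2/3})=O(\delta^2/c^2)\,.
\]
We fix $c$ large enough that this is at most $\delta=\min\{\eta,\veps/4\}$.

\medskip\noindent\textbf{Accuracy.}
On success the two runs return the same point, so $\nu\le\mu/(1-\delta)$. Lemma~\ref{lem:tail} gives $\pi(\bK)\ge1-\veps/4$, so $\pi_0\le\pi/(1-\veps/4)$. Combining these with~\eqref{eq:ideal},
\[
\Ren(\nu\,\|\,\pi)\le\log\frac{1+\veps/4}{(1-\veps/4)^2}\le\frac\veps4+\frac{2\veps}3\le\veps\,.
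\]

\noindent\textbf{Final complexity.}
If an ideal step makes $T$ queries, then the actual run spends at most $\min\{T,N\}$ on it. By Lemma~\ref{lem:cost}, the expected total is at most $2+60n$. Conditioning on success multiplies this by at most $(1-\delta)^{-1}\le\frac43$. Finally, $B_1\subseteq\K$ gives $\pi(B_r)\le r$ for $r\le1$, whence $C^2d\ge\frac13$. It follows that $R=O(C\sqrt d\,\Lambda)$ and $\log N=O(\Lambda)$ for $\Lambda=\log\frac{4Cd}{\eta\veps}$. Thus $2+60n=O(C^2d^3\Lambda^5)$.
\end{proof}

\begin{rmk}[The original schedule]\label{rmk:original}
Kook and Zhang start from the uniform law on $B_1$, with first target $\pi_d$. They update $a\leftarrow a/(1+\frac1d)$ while $a>1$, then $a\leftarrow a/(1+\frac1{aR^2})$ while $a\ge R^{-2}$, and finally set $a=0$. The proof above applies to this schedule, run with our $R$, $N$, $h$ and rounds, after three checks.
\begin{itemize}
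\item The start has warmness at most $e^{d/2}\gamma_d(\R^d)/\vol(B_1)=(2e/d)^{d/2}\,\Gamma(\frac d2+1)=O(\sqrt d)$. It becomes $2$-warm after $O(\log2d)$ rounds, at a cost of $O(d^{3/2}\log^3N)$ queries.
\item Each update from $a$ to $b$ has $\pi_a\le2\pi_b$. For the first rule, the identity in~\eqref{eq:scaling} with $\lambda^2=1+\frac1d$ gives $\gamma_b(\bK)=\lambda^d\gamma_a(\bK/\lambda)\le\sqrt e\,\gamma_a(\bK)$. The second rule lowers $a$ by an amount in $[\frac12R^{-2},R^{-2}]$, and the last lowers it by less than $R^{-2}$.
\item The sum of $1/a$ over the positive precisions is $O(d+R^2\log2R)$, since it consists of a geometric part and a harmonic part. A round at precision $a>0$ has $O(a^{-1}d^2\log^2N)$ steps.
\end{itemize}
The costs from Lemma~\ref{lem:cost} therefore add up to $O(d^2(d+R^2)\log^3N)$. In~\cite{KZ25} the bound $C$ is a constant, which we may take to be at least $1$. Then $R^2\ge d$, and the rest of the proof is unchanged.
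\end{rmk}

\section{Conclusion}
The cubic bound in $\Ren$ follows from the gradient estimate~\eqref{eq:bernstein} and the integral in Lemma~\ref{lem:cost}. We end with two questions.
\begin{itemize}
\item Theorem~\ref{thm:contraction} passes from a gradient bound to a pointwise bound using only the diameter. Can a similarly direct argument use the covariance, and recover the sharper warm-start rates of~\cite{KV26a}?
\item The estimate~\eqref{eq:bernstein} shows that the density quickly becomes regular even when it is far from constant. Can regularity replace warmness in Lemma~\ref{lem:cost}, so that annealing is no longer needed?
\end{itemize}

\begin{thebibliography}{CCSW22}

\bibitem[BGL14]{BGL14}
D.~Bakry, I.~Gentil, and M.~Ledoux.
\emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[BL76]{BL76}
H.~J. Brascamp and E.~H. Lieb.
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
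\emph{Journal of Functional Analysis}, 22:366--389, 1976.

\bibitem[BL00]{BL00}
S.~G. Bobkov and M.~Ledoux.
From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities.
\emph{Geometric and Functional Analysis}, 10:1028--1052, 2000.

\bibitem[Bor74]{Bor74}
C.~Borell.
Convex measures on locally convex spaces.
\emph{Arkiv f\"or Matematik}, 12:239--252, 1974.

\bibitem[CCSW22]{CCSW22}
Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono.
Improved analysis for a proximal algorithm for sampling.
In \emph{Conference on Learning Theory (COLT)}, pages 2984--3014, 2022.

\bibitem[CV18]{CV18}
B.~Cousins and S.~S. Vempala.
Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume.
\emph{SIAM Journal on Computing}, 47(3):1237--1273, 2018.

\bibitem[DFK91]{DFK91}
M.~Dyer, A.~Frieze, and R.~Kannan.
A random polynomial-time algorithm for approximating the volume of convex bodies.
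\emph{Journal of the ACM}, 38(1):1--17, 1991.

\bibitem[Gar02]{Gar02}
R.~J. Gardner.
The Brunn--Minkowski inequality.
\emph{Bulletin of the American Mathematical Society}, 39(3):355--405, 2002.

\bibitem[KP23]{KP23}
B.~Klartag and E.~Putterman.
Spectral monotonicity under Gaussian convolution.
\emph{Annales de la Facult\'e des Sciences de Toulouse}, 32, 2023.

\bibitem[KV25]{KV25a}
Y.~Kook and S.~S. Vempala.
Sampling and integration of logconcave functions by algorithmic diffusion.
In \emph{Symposium on Theory of Computing (STOC)}, pages 924--932, 2025. arXiv:2411.13462.

\bibitem[KV26a]{KV26a}
Y.~Kook and S.~S. Vempala.
A unified complexity bound for logconcave sampling.
arXiv:2606.12694, 2026.

\bibitem[KV26b]{KV26b}
Y.~Kook and S.~S. Vempala.
Thin-shell stability of Gaussian cooling: logconcave sampling with sesteric complexity from a cold start.
arXiv:2609.15884, 2026.

\bibitem[KVZ26]{KVZ26}
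Y.~Kook, S.~S. Vempala, and M.~S. Zhang.
In-and-Out: algorithmic diffusion for sampling convex bodies.
\emph{Random Structures \& Algorithms}, 68(3):e70061, 2026. arXiv:2405.01425.

\bibitem[KZ25]{KZ25}
Y.~Kook and M.~S. Zhang.
R\'enyi-infinity constrained sampling with $d^3$ membership queries.
In \emph{Symposium on Discrete Algorithms (SODA)}, 2025. arXiv:2407.12967.

\bibitem[LST21]{LST21}
Y.~T. Lee, R.~Shen, and K.~Tian.
Structured logconcave sampling with a restricted Gaussian oracle.
In \emph{Conference on Learning Theory (COLT)}, pages 2993--3050, 2021.

\bibitem[PS25]{PS25}
F.~Pedrotti and J.~Salez.
A transport approach to the cutoff phenomenon.
arXiv:2509.08560, 2025.

\end{thebibliography}

\end{document}
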